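# Minimum Description Length Bounds for Bregman Denoising with a Convex Regularizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which structures can be exploited by a convex regularizer when the noise is not Gaussian. For any finite set of candidate parameters with prescribed code lengths, we construct a convex regularizer whose error is controlled deterministically by finitely many linear tests on the noise. Consider an exponential family whose Fisher information varies by at most a factor $\kappa$ on a slight enlargement of a convex set containing the candidates and the true parameter. The resulting Bregman denoiser satisfies a minimum description length oracle inequality with leading constant one. Its complexity term is inflated by $\kappa$ and by the squared logarithm of the longest code length. A Poisson example shows that no convex regularizer can avoid the factor $\kappa$. The construction also gives fast rates for Lipschitz convex losses with bounded measurements and quadratic growth, and stable recovery of the candidates from any matrix that nearly preserves the lengths of a fixed finite set of vectors. Infinite classes are treated through nets. We do not claim that the regularizer can be evaluated efficiently.**

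## I. Introduction

The theory of structured estimation usually starts from a convex penalty, such as the $\ell_1$ or nuclear norm, and identifies the signals that it recovers well. In applications the order is reversed: the signals and the noise are given, and the penalty has to be found. It is not clear that a good convex penalty exists. The convex hull of a small set can be statistically large, and a convex function has limited freedom to prefer the set to its hull.

This paper constructs such a penalty for an arbitrary finite set. Its guarantee is deterministic, so it applies to Poisson counts, sample covariance matrices and point samples.

### A. Bregman Denoising

Let $\bar x$ be the average of $n$ independent samples from an exponential family with log-partition function $\Psi$ and natural parameter $\theta_0$. For a convex function $f$, the *Bregman denoiser* is

$$\widehat\theta=\operatorname*{argmin}_\theta\ \Psi(\theta)-\langle\bar x,\theta\rangle+f(\theta).\tag{1}$$

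Jalali, Saunderson, Fazel and Hassibi [1] bounded its error in terms of $\operatorname{dist}(z,\partial f(\theta_0))$, where $z=\bar x-\nabla\Psi(\theta_0)$. This extends the Gaussian theory of [2] and holds for every $z$. To use the bound for a new structure, one needs an $f$ that makes this distance small at all structured parameters at once.

### B. Minimum Description Length Estimation

A *codebook* is a finite set $S\subset\mathbb R^p$ with at least two elements, together with code lengths $k(s)\ge1$ such that

$$\sum_{s\in S}e^{-k(s)}\le1 .$$

We write $K=\operatorname{conv}S$, let $k_{\min}$ and $k_{\max}$ be the extreme code lengths, and put

$$L=1+\log k_{\max}.$$

For example, $S$ can be a net of a compact class, or a union of nets of several classes. For the uniform code, $L$ is of order $\log\log|S|$.

Maximizing the likelihood over $S$, with a penalty proportional to $k(s)/n$, gives a squared Hellinger error of the order of the *index of resolvability* of Barron and Cover [3],

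$$\min_{s\in S}\ \Big\{\mathrm{KL}(p_{\theta_0}\|p_s)+\frac{k(s)}n\Big\}.\tag{2}$$

With suitable nets, (2) gives the minimax rate for many nonparametric classes [4]. We use it as the benchmark for (1).

### C. Our Contribution

Throughout, $C$ and $c$ denote positive absolute constants, and $\|\cdot\|$ is a norm on $\mathbb R^p$ induced by any inner product. Let $\mathcal R$ be the set of powers of two in $[k_{\min},2k_{\max})$.

**Theorem 1 (A Convex Regularizer for Every Codebook).** *Let $(S,k)$ be a codebook. Let $h$ be a seminorm on $\operatorname{span}(S-S)$, and suppose that $h(s-s')\le\tau$ for all $s,s'\in S$. There exist a polyhedral convex function $f$ with domain $K$, and sets $U_r\subset\operatorname{span}(S-S)$ for $r\in\mathcal R$, with the following properties.*

*First,*

$$|U_r|\le e^{17r},\qquad \|u\|\le r^{-1/2}\ \text{ and }\ h(u)\le r^{-1}\quad\text{for all }u\in U_r.\tag{3}$$

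*Second, write $\|z\|_U=\max_{r}\max_{u\in U_r}|\langle z,u\rangle|$ and*

$$G_s(\theta)=f(\theta)-f(s)+3\sqrt{k(s)}\,\|\theta-s\|+2\tau k(s).$$

*Then, for all $s\in S$, $\theta\in K$ and $z\in\mathbb R^p$, we have $G_s(\theta)\ge0$ and*

$$|\langle z,\theta-s\rangle|\le C_0L\,\|z\|_U\,G_s(\theta),\qquad C_0=768.\tag{4}$$

The proof is in Section V. The noise enters (4) only through finitely many scalar tests, so a union bound replaces any assumption on its joint distribution. The seminorm $h$ confines these tests to directions in which the noise has good tails.

Take $h=0$, $\tau=0$ and $\lambda\ge C_0L\|z\|_U$. By (4), the point $s$ minimizes $\lambda f(\theta)-\langle z,\theta\rangle+3\lambda\sqrt{k(s)}\|\theta-s\|$. For the standard Euclidean norm, this says that

$$\operatorname{dist}(z,\lambda\,\partial f(s))\le3\lambda\sqrt{k(s)}\qquad\text{for every }s\in S.$$

Thus the code length bounds the quantity that appears in [1].

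For the statistical result, call a convex set $\Omega$ *$\kappa$-regular* if $\Omega^+=\Omega+\kappa^{-1}(\Omega-\Omega)$ lies in the natural parameter space and, for some matrix $A\succ0$,

$$\nabla^2\Psi\succeq A\ \text{ on }\Omega,\qquad\nabla^2\Psi\preceq\kappa A\ \text{ on }\Omega^+.\tag{5}$$

This limits how much the Fisher information varies. The matrix $A$ itself may be arbitrarily ill conditioned.

**Theorem 2 (Oracle Inequality).** *Let $(S,k)$ be a codebook contained in a $\kappa$-regular set $\Omega$, and let $n\ge1$. There is a convex regularizer, depending only on $S,k,A,\kappa$ and $n$, such that for every $\theta_0\in\Omega$, with probability at least $1-e^{-k_{\min}}$, the estimator (1) satisfies*

$$\mathrm{KL}(p_{\theta_0}\|p_{\widehat\theta})\le\min_{s\in S}\Big\{\mathrm{KL}(p_{\theta_0}\|p_s)+C\kappa L^2\,\frac{k(s)}n\Big\}.\tag{6}$$

The dimension $p$ does not appear, and there is no tail assumption beyond (5). Adding a constant to all code lengths raises the confidence level.

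The factor $\kappa$ is absent from (2). The next result shows that every convex regularizer can be forced to pay it.

**Proposition 3 (The Factor $\kappa$ Is Necessary).** *There is an absolute constant $m_0$ such that the following holds for all $\kappa\ge4$ and all integers $d\ge1$ and $m\ge\max(m_0,\kappa^2)$. The family of $dm$ independent Poisson variables has a $\kappa$-regular set containing a set $S$ of $m^d+1$ points such that, for all large $n$ and every closed proper convex $f$,*

$$\max_{\theta_0\in S}\ \Pr\Big[\mathrm{KL}(p_{\theta_0}\|p_{\widehat\theta})\ge c\kappa\,\frac{\log|S|}n\Big]\ge\frac1{10}.$$

*The loss is taken to be infinite when (1) has no minimizer.*

So the complexity term in (6) is optimal among convex regularizers, in the worst case, up to the factor $L^2$. Theorem 2 is proved in Section III, which also treats general losses and underdetermined measurements. Proposition 3 is proved in Appendix B.

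## II. Background

### A. Bregman Divergences and Exponential Families

We consider minimal families $p_\theta(x)=\exp(\langle x,\theta\rangle-\Psi(\theta))p_0(x)$ with an open natural parameter space. The Bregman divergence is

$$\mathtt D(\theta,\theta')=\Psi(\theta)-\Psi(\theta')-\langle\nabla\Psi(\theta'),\theta-\theta'\rangle=\mathrm{KL}(p_{\theta'}\|p_\theta).$$

Two identities follow directly from the definitions. With $z=\bar x-\nabla\Psi(\theta_0)$,

$$\mathbb E\exp(n\langle z,v\rangle)=\exp\big(n\,\mathtt D(\theta_0+v,\theta_0)\big),\tag{7}$$

$$\langle\nabla\Psi(\theta)-\nabla\Psi(\theta_0),\theta-s\rangle=\mathtt D(\theta,\theta_0)+\mathtt D(s,\theta)-\mathtt D(s,\theta_0).\tag{8}$$

### B. Convex Geometry

Let $\gamma$ be the standard Gaussian measure, and let $Q^\circ=\{y:\langle y,w\rangle\le1\text{ for all }w\in Q\}$. A set is *$\varepsilon$-separated* if its points are at mutual distance at least $\varepsilon$.

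We use Prékopa's theorem, which says that marginals of log-concave functions are log-concave. We also use Ball's functional Santaló inequality (see [5]): if $\varphi$ is even and convex, $0<\int e^{-\varphi}<\infty$, and $\varphi^*$ is its conjugate, then

$$\int_{\mathbb R^p}e^{-\varphi}\int_{\mathbb R^p}e^{-\varphi^*}\le(2\pi)^p.\tag{9}$$

### C. Regularization for Structured Learning

Atomic norms [6] and decomposable norms [7] give good bounds when the model has a suitable geometry. For other models the natural choices can fail. Combining the $\ell_1$ and nuclear norms does not exploit sparsity and low rank together [8]. A better norm for that problem is analyzed in [9] for rank one. The choice of a best regularizer is studied in [10] through restricted isometry criteria, mainly for sparse and low-rank models, and in [11] through a likelihood criterion.

The closest statistical results concern aggregation. Unpenalized minimization over the convex hull of a finite class misses the rate $\log|S|/n$ [12]. The $Q$-aggregation method attains it, without our factor $L^2$, by a convex program over mixture weights [13], [14]. That method changes the loss: in the notation of (1), its penalty contains a concave term proportional to $-\Psi$. Our contribution is therefore not the rate. It is that the rate is attained by adding a convex function, fixed before the data are seen, to the unchanged loss.

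Gaussian bounds on $\operatorname{dist}(z,\partial f)$ extend to noise that is subgaussian in every direction [15]. Poisson counts and sample covariances do not have that property. The form of (3) is modeled on Talagrand's representation of a set of small Gaussian width by a convex hull [16]. Here we also need to bound the total number of vectors and their size in a second seminorm.

## III. Interpretations of the Regularizer

### A. Regularized Maximum Likelihood Estimation

*Proof of Theorem 2.* Put $\|v\|^2=v^TAv$ and $\sigma=\sqrt{40\kappa/n}$. Apply Theorem 1 with $h$ equal to $\sigma$ times the gauge of $K-K$, and with $\tau=\sigma$. The regularizer is $\lambda f$, where $\lambda=C_0L\sigma$.

For $u\in U_r$, (3) gives $\sigma ru\in K-K$. Hence $v=\pm\sigma ru/\kappa$ satisfies $\theta_0+v\in\Omega^+$. By (5),

$$\mathtt D(\theta_0+v,\theta_0)\le\frac\kappa2\|v\|^2\le\frac{\sigma^2r}{2\kappa}.$$

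Markov's inequality and (7) now give

$$\Pr[\,|\langle z,u\rangle|>\sigma\,]\le2e^{-n\sigma^2r/(2\kappa)}=2e^{-20r}.$$

So $\|z\|_U\le\sigma$, except with probability at most $\sum_{r\in\mathcal R}2e^{-3r}\le e^{-k_{\min}}$.

On this event, the optimality of $\widehat\theta$ and (4) give, for each $s\in S$,

$$\begin{aligned}\langle\nabla\Psi(\widehat\theta)-\nabla\Psi(\theta_0),\widehat\theta-s\rangle&\le\langle z,\widehat\theta-s\rangle-\lambda\big(f(\widehat\theta)-f(s)\big)\\&\le3\lambda\sqrt{k(s)}\,\|\widehat\theta-s\|+2\lambda\sigma k(s).\end{aligned}$$

Both $s$ and $\widehat\theta$ lie in $\Omega$, so $\mathtt D(s,\widehat\theta)\ge\frac12\|\widehat\theta-s\|^2$. By (8),

$$\mathtt D(\widehat\theta,\theta_0)\le\mathtt D(s,\theta_0)+\big(\tfrac92\lambda^2+2\lambda\sigma\big)k(s),$$

which is (6). ∎

Suppose that a class $M\subset\Omega$ has an $\varepsilon$-net $S\subset M$, in the norm defined by $A$, with at most $e^k$ points, where $k\ge1$. Then (6) gives an error of order $\kappa(\varepsilon^2+kL^2/n)$ at every point of $M$. Up to the factors $\kappa$ and $L^2$, this is the metric entropy rate of [4].

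Condition (5) holds whenever likelihood ratios are bounded. Suppose that $x\mapsto\langle x,\theta-\theta'\rangle$ has oscillation at most $B$ on the support for all $\theta,\theta'\in M$. Take $\Omega=\operatorname{conv}M$ and fix $\theta_*\in M$. For $\theta\in\Omega+(\Omega-\Omega)$, the ratio $p_\theta/p_{\theta_*}$ lies in $[e^{-2B},e^{2B}]$. Variances under the two distributions are comparable by the same factors. So (5) holds with $A=e^{-2B}\nabla^2\Psi(\theta_*)$ and $\kappa=e^{4B}$.

### B. Regularized Loss Minimization

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and suppose that $\|v\|^2=\mathbb E\langle X,v\rangle^2$ defines a norm. For an integrable loss $\ell$, put $R(\theta)=\mathbb E\,\ell(\langle X,\theta\rangle,Y)$, and let $R_n$ be the empirical average.

**Theorem 4.** *Let $(S,k)$ be a codebook such that $|\langle X,s-s'\rangle|\le b$ almost surely for all $s,s'\in S$. There is a convex regularizer with domain $K$, depending only on $S,k,b,n$ and $\mathbb EXX^T$, with the following property.*

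*Suppose that $\ell(\cdot,Y)$ is convex and $1$-Lipschitz on $\{\langle X,\theta\rangle:\theta\in K\}$. Suppose also that, for some $\theta_0\in\mathbb R^p$ and $\mu>0$,*

$$\mathcal E(\theta):=R(\theta)-R(\theta_0)\ge\tfrac\mu2\|\theta-\theta_0\|^2\qquad\text{for all }\theta\in K.$$

*Then, with probability at least $1-e^{-k_{\min}}$, every minimizer $\widehat\theta$ of $R_n$ plus the regularizer satisfies*

$$\mathcal E(\widehat\theta)\le\min_{s\in S}\Big\{8\,\mathcal E(s)+CL^2\Big(\frac1\mu+b\Big)\frac{k(s)}n\Big\}.\tag{10}$$

The proof is in Appendix A. One regularizer serves all these losses, and the design needs no restricted eigenvalue or small-ball condition.

As an example, consider tensors of order $q$ and side $m$, with entries in $[-1,1]$, that are sums of $d$ outer products of vectors in $[-1,1]^m$. Partitioning the range of the factors gives an entrywise $1/n$-net with $k=O(dqm\log(2ndq))$. Suppose that we observe $n$ uniformly chosen entries through unbiased responses in $[-1,1]$. With $\ell(t,y)=(t-y)^2/4$, Theorem 4 gives a mean squared error per entry of $O(kL^2/n)$. Up to logarithms, this is the number of parameters divided by $n$.

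### C. Recovery from Deterministic Measurements

Here all norms are the standard Euclidean ones.

**Corollary 5.** *Let $2\le|S|\le e^k$ with $k\ge1$. There exist a convex $f$ and a set $T$ with $\log|T|\le Ck(1+\log k)^2$ such that the following holds for every matrix $\Phi$ satisfying*

$$\tfrac12\|v\|^2\le\|\Phi v\|^2\le2\|v\|^2\qquad\text{for all }v\in T.$$

*If $s\in S$ and $\|y-\Phi s\|\le\eta$, then every minimizer $\widehat\theta$ of $f(\theta)$ subject to $\|y-\Phi\theta\|\le\eta$ satisfies $\|\widehat\theta-s\|\le4\eta$.*

*Proof.* Apply Theorem 1 with constant code length $k$, $h=0$ and $\tau=0$. There is a single level $r\in[k,2k)$. The vectors in $W=\pm3C_0L\sqrt k\,U_r$ have norm at most $M=3C_0L$. Let $T$ consist of all averages of $m=\lceil8M^2\rceil$ elements of $W$, with repetition allowed. Then $W\subset T$, and $T$ has the stated size.

Suppose $\widehat\theta\ne s$. Since $f(\widehat\theta)\le f(s)$, (4) and the separation theorem show that $v=(\widehat\theta-s)/\|\widehat\theta-s\|$ lies in $\operatorname{conv}W$. We use Maurey's sampling argument, as in [17]. Let $V\in T$ be the average of $m$ independent elements of $W$ with mean $v$. Then

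$$\tfrac12\le\tfrac12\mathbb E\|V\|^2\le\mathbb E\|\Phi V\|^2\le\|\Phi v\|^2+2M^2/m.$$

So $\|\Phi v\|\ge\frac12$. Since $\|\Phi(\widehat\theta-s)\|\le2\eta$, the claim follows. ∎

Any Johnson–Lindenstrauss transform for $|T|$ points, including a sparse or fast one, therefore permits convex recovery of all of $S$.

## IV. Example: Structured Precision Matrix Estimation

Let $y_1,\dots,y_n\sim\mathcal N(0,J_0^{-1})$. The natural parameter is the precision matrix $J$, the sufficient statistic is $-yy^T/2$, and $\Psi(J)=-\frac12\log\det J$.

The set $\Omega=\{\alpha I\preceq J\preceq\beta I\}$, with $0<\alpha\le\beta$, is $\kappa$-regular for $\kappa=4\beta^2/\alpha^2$. Indeed, the Hessian form $\frac12\operatorname{tr}(J^{-1}\Delta J^{-1}\Delta)$ is at least $\|\Delta\|_F^2/(2\beta^2)$ on $\Omega$. On $\Omega^+$ we have $J\succeq\alpha I/2$, so it is at most $2\|\Delta\|_F^2/\alpha^2$.

For $J,J'\in\Omega$, the ratio $\mathtt D(J,J')/\|J-J'\|_F^2$ lies between $1/(4\beta^2)$ and $1/(4\alpha^2)$. Thus, for any codebook in $\Omega$ and any $J_0\in\Omega$, Theorem 2 gives

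$$\|\widehat J-J_0\|_F^2\le\min_{J\in S}\Big\{\frac{\beta^2}{\alpha^2}\|J-J_0\|_F^2+C\frac{\beta^4}{\alpha^2}L^2\,\frac{k(J)}n\Big\}\tag{11}$$

with probability at least $1-e^{-k_{\min}}$. No relation between $n$ and $p$ is required. We give two instances.

*a) Simultaneous sparsity and low rank.* Let $J_0=I-ww^T$, where $w$ has at most $d$ nonzero entries and $\|w\|^2\le\frac12$. This class has a $1/n$-net with $k=O(d\log(pn))$. The squared error in (11) is of order $d/n$ up to logarithms, although $J_0-I$ can have $d^2$ nonzero entries.

*b) Structure in the mean parameter.* Let the covariance $J_0^{-1}$ have at most $d$ nonzero entries, with $\alpha$ and $\beta$ fixed. Penalizing the likelihood by the $\ell_1$ norm of the covariance gives a nonconvex problem. But inversion is Lipschitz on this class, so the precision matrices again have a $1/n$-net with $k=O(d\log(pn))$. A convex penalty on $J$ therefore attains squared error of order $d/n$ up to logarithms.

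## V. Proof of Main Result

After a translation and a linear change of coordinates, we may assume that $S-S$ spans $\mathbb R^p$ and that $\|\cdot\|$ is the standard Euclidean norm. The proof has four ingredients. The first produces subdifferentials of large Gaussian measure. The other three turn this into a statement about every noise vector.

*a) Transport weights.* For $a:S\to\mathbb R$, define the cells

$$V_s=\{w:\ \langle w,s'-s\rangle\le a(s')-a(s)\text{ for all }s'\in S\}.$$

We choose $a$ so that

$$\gamma(V_s)\ge e^{-k(s)}\qquad\text{for all }s\in S.\tag{12}$$

This is semi-discrete optimal transport [18], and we recall the argument. Let $\pi_s\ge e^{-k(s)}$ be probabilities summing to one. For $Z\sim\gamma$, minimize

$$\mathbb E\max_{s}\{\langle Z,s\rangle-a(s)\}+\sum_s\pi_sa(s)$$

over $a$. The objective is unchanged when a constant is added to $a$, and it is at least $\sum_s\pi_sa(s)$ when $\min a=0$. So it attains its minimum. Ties have probability zero, so its partial derivatives are $\pi_s-\gamma(V_s)$. They vanish at a minimizer, which gives (12).

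The regularizer is

$$f(\theta)=\min\Big\{\sum_s\alpha_s\big(a(s)+\tau k(s)\big):\ \alpha\ge0,\ \sum_s\alpha_s=1,\ \sum_s\alpha_ss=\theta\Big\}.\tag{13}$$

*b) A symmetric part of each cell.* The following argument is due to Milman and Pajor [19].

**Lemma 6.** *Let $V$ be closed and convex with $\gamma(V)\ge e^{-k}$. There exist a vector $g$ and a closed symmetric convex set $Q$ such that*

$$g+Q\subset V,\qquad\|g\|\le\sqrt{2k},\qquad\gamma(\sqrt2\,Q)\ge e^{-2k}.$$

*Proof.* Let $X,X'$ be independent with law $\gamma$ conditioned on $V$. Put $g=\mathbb EX$ and $Q=(V-g)\cap(g-V)$. Jensen's inequality gives

$$\|g\|^2\le\log\mathbb Ee^{\langle g,X\rangle}\le k+\|g\|^2/2,$$

so $\|g\|\le\sqrt{2k}$.

The function $\omega(y)=\gamma\{w:(y+w)/\sqrt2\in V,\ (y-w)/\sqrt2\in V\}$ is log-concave by Prékopa's theorem. By rotation invariance, $Y=(X+X')/\sqrt2$ has density $\omega/\gamma(V)^2$ with respect to $\gamma$. Relative entropy is nonnegative, so $\mathbb E\log\omega(Y)\ge2\log\gamma(V)$. By Jensen's inequality,

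$$\gamma(\sqrt2\,Q)=\omega(\mathbb EY)\ge\gamma(V)^2.\qquad∎$$

The set $Q$ has the origin in its interior, so $Q^\circ$ is compact.

*c) Packing the polar.* The next bound is a case of the duality of metric entropy [20]. It has a short direct proof.

**Lemma 7.** *Let $Q$ be as in Lemma 6, let $r\ge k\ge1$, and put $\varepsilon_r=8/\sqrt r$. Every $\varepsilon_r$-separated subset of $Q^\circ$ has at most $e^{5r}$ points.*

*Proof.* Let $\varphi=\frac12\operatorname{dist}^2(\cdot,rQ^\circ)$. Its conjugate is $\varphi^*(w)=\frac12\|w\|^2+r\max_{y\in Q^\circ}\langle w,y\rangle$. Integrating over $\sqrt2\,Q$ gives $(2\pi)^{-p/2}\int e^{-\varphi^*}\ge e^{-\sqrt2r-2k}$. By (9),

$$(2\pi)^{-p/2}\int e^{-\varphi}\le e^{3.5r}.\tag{14}$$

Suppose that $y_1,\dots,y_N\in Q^\circ$ are $\varepsilon_r$-separated, with $N=\lceil e^{5r}\rceil$. The points $ry_i$ are $8\sqrt r$-separated. Hence the Voronoi cell of $ry_i$ has $\mathcal N(ry_i,I)$-measure at least $1-(N-1)e^{-8r}\ge\frac12$.

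Since $\varphi(w)\le\frac12\|w-ry_i\|^2$, each cell contributes at least $\frac12$ to the left side of (14). This is impossible, because $e^{5r}/2>e^{3.5r}$. ∎

*d) Almost affine functions.* A net does not control an arbitrary linear functional, which may be very large on the rounding errors. The next lemma avoids these errors. Its halving argument follows the ideas of Hyers and Ulam [21] and of the geometric lemma of Milman and Szarek [22].

**Lemma 8.** *Let $r\ge1$ be a power of two. Let $B$ be a convex set containing $0$ whose $\varepsilon$-separated subsets have at most $e^{5r}$ points. Let $F:B\to\mathbb R$ be bounded, with $F(0)=0$, and suppose that*

$$|F(y)-F(y')|\le\sigma\quad\text{whenever }\|y-y'\|\le\varepsilon,\tag{15}$$

$$\Big|F\Big(\frac{y+y'}2\Big)-\frac{F(y)+F(y')}2\Big|\le\sigma\quad\text{for all }y,y'\in B.\tag{16}$$

*Then every finite convex combination $\bar y=\sum_i\beta_iy_i$ of points of $B$ satisfies*

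$$\sum_i\beta_iF(y_i)\le\sigma\big(2+6\log_2(8r)+\|\bar y\|/\varepsilon\big).$$

*Proof.* Subdividing the segment from $0$ to $y$ and using (15) gives

$$|F(y)|\le\sigma(1+\|y\|/\varepsilon).\tag{17}$$

Fix $y,y'\in B$ and put $\delta(t)=F((1-t)y+ty')-(1-t)F(y)-tF(y')$. Then $\delta(0)=\delta(1)=0$. Each $t\in[0,1]$ is the midpoint of an endpoint and another point of $[0,1]$. So (16) gives $\sup|\delta|\le\sigma+\frac12\sup|\delta|$. As $F$ is bounded, $\sup|\delta|\le2\sigma$. Splitting a combination into halves repeatedly, we obtain

$$\Big|F\Big(\sum_i\beta_i'y_i\Big)-\sum_i\beta_i'F(y_i)\Big|\le2\sigma j\tag{18}$$

for every probability vector $\beta'$ with at most $2^j$ nonzero entries.

Put $m=8r$. There is a subspace $E$ of dimension less than $m$ such that every point of $B$ is within $m\varepsilon$ of $E$. Otherwise we could choose $v_1,\dots,v_m\in B$, each at distance at least $m\varepsilon$ from the span of its predecessors. The $2^m$ points $m^{-1}\sum_{i\in I}v_i$, for $I\subset\{1,\dots,m\}$, would lie in $B$. They would be $\varepsilon$-separated, as one sees from the last index at which two sets differ. This contradicts $2^m>e^{5r}$.

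Consider the polytope of probability vectors $\beta'$ for which $\sum_i\beta_i'y_i$ and $\bar y$ have the same projection onto $E$. It is defined by nonnegativity and at most $m$ linear equations. So each vertex has at most $m$ nonzero entries.

Write $\beta$ as a mixture of vertices. Draw $m^2$ vertices independently from this mixture, and let $\tilde\beta$ be their average. Then $\mathbb E\tilde\beta=\beta$, and $\tilde\beta$ has at most $m^3$ nonzero entries. The point $\tilde y=\sum_i\tilde\beta_iy_i$ fluctuates only in $E^\perp$, so

$$\mathbb E\|\tilde y-\bar y\|^2\le(m\varepsilon)^2/m^2=\varepsilon^2.$$

By (18) and (17),

$$\sum_i\beta_iF(y_i)=\mathbb E\sum_i\tilde\beta_iF(y_i)\le\mathbb EF(\tilde y)+6\sigma\log_2m\le\sigma\Big(2+\frac{\|\bar y\|}\varepsilon+6\log_2m\Big).\qquad∎$$

We can now assemble the ingredients.

*Proof of Theorem 1.* Let $f$ be given by (13). Let $r(s)\in\mathcal R$ be the least power of two that is at least $k(s)$. Fix $s\in S$, write $k=k(s)$ and $r_0=r(s)$, and apply Lemma 6 to $V_s$ to obtain $g$ and $Q$.

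*Step 1: rescaling the secants.* For $s'\ne s$, define

$$t_{s'}=a(s')-a(s)-\langle g,s'-s\rangle+\tau\big(k(s')+k\big),\qquad y_{s'}=\frac{s'-s}{t_{s'}}.$$

Since $g+Q\subset V_s$,

$$t_{s'}\ge\sup_{w\in Q}\langle w,s'-s\rangle+\tau\big(k(s')+k\big)>0.$$

Thus $y_{s'}\in Q^\circ$ and $h(y_{s'})\le1/(k(s')+k)$.

For $r\in\mathcal R$ with $r\ge r_0$, put

$$B_r=\{y\in Q^\circ:\ h(y)\le2/r\}.$$

These convex sets decrease as $r$ grows. We have $y_{s'}\in B_{r'}$ for $r'=\max(r_0,r(s'))$, because $r'\le2(k(s')+k)$.

Given $\theta\in K$, let $\alpha$ attain the minimum in (13), and put $T=\sum_{s'\ne s}\alpha_{s'}t_{s'}$. Since $f(s)\le a(s)+\tau k$, we have

$$f(\theta)-f(s)\ge T+\langle g,\theta-s\rangle-2\tau k.$$

Using $\|g\|\le\sqrt{2k}$, we conclude that

$$G_s(\theta)\ge T+\sqrt k\,\|\theta-s\|\ge0.\tag{19}$$

*Step 2: the test vectors.* Let $N_r$ be a maximal $\varepsilon_r$-separated subset of $B_r$ containing $0$. By Lemma 7, $|N_r|\le e^{5r}$. Let $q_r:B_r\to N_r$ be a nearest point map. It moves each point by at most $\varepsilon_r$. We associate the following vectors with $s$:

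1. For each $s'\ne s$, the vector $y_{s'}-q_{r'}(y_{s'})$, at level $r'=\max(r_0,r(s'))$.
2. For each $r>r_0$ and $w\in N_r$, the vector $w-q_{r/2}(w)$, at level $r$.
3. Each vector $w-\frac12(w'+w'')$ of norm at most $3\varepsilon_{r_0}$, with $w,w',w''\in N_{r_0}$, at level $r_0$.

A vector $v$ at level $r$ satisfies $\|v\|\le24/\sqrt r$ and $h(v)\le6/r$. Let $U_r$ consist of the vectors $v/24$ at level $r$, collected over all $s\in S$.

At most $e^r$ codewords have length at most $r$. Hence at most $e^r$ choices of $s$ contribute to level $r$, and each contributes at most $e^r+e^{5r}+e^{15r}\le e^{16r}$ vectors. This proves (3).

*Step 3: bounding the noise.* Fix $z$. Put $\sigma=24\|z\|_U$ and $\varepsilon=\varepsilon_{r_0}$, and define

$$F(y)=\langle z,q_{r_0}(y)\rangle\qquad\text{for }y\in B_{r_0}.$$

This function takes finitely many values and vanishes at $0$. The vectors of the third kind give (16). Those with $w'=w''$ give (15).

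Round $y_{s'}$ successively into $N_{r'},N_{r'/2},\dots,N_{r_0}$, and call the final point $w$. There are at most $2+\log_2k_{\max}$ steps. Each displacement is a vector of the first or second kind, so it changes $\langle z,\cdot\rangle$ by at most $\sigma$. Also,

$$\|y_{s'}-w\|\le\varepsilon\sum_{j\ge0}2^{-j/2}\le4\varepsilon.$$

Applying (15) four times along a segment gives $\langle z,w\rangle=F(w)\le F(y_{s'})+4\sigma$. Therefore

$$\langle z,y_{s'}\rangle\le F(y_{s'})+\sigma(6+\log_2k_{\max}).\tag{20}$$

If $T=0$, then $\theta=s$ and (4) is trivial. Otherwise put $\beta_{s'}=\alpha_{s'}t_{s'}/T$, so that $\sum_{s'\ne s}\beta_{s'}y_{s'}=(\theta-s)/T$. Average (20) with these weights and apply Lemma 8 on $B_{r_0}$. Since $r_0\le2k_{\max}$ and $1/\varepsilon\le\sqrt k$, we get

$$\langle z,\theta-s\rangle\le\sigma\Big[(32+7\log_2k_{\max})\,T+\sqrt k\,\|\theta-s\|\Big].$$

By (19), the right side is at most $32L\sigma\,G_s(\theta)$. Applying this to $z$ and $-z$ proves (4), with $C_0=32\cdot24$. ∎

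## VI. Discussion

The regularizer (13) is a weighted $\ell_1$ penalty on mixture coefficients. It has one coefficient for each codeword, and a codebook is usually exponentially large. Our results therefore describe what convex regularization can achieve statistically, and they say nothing about running time in terms of $p$.

Two further limitations remain. Continuous models enter through nets, so we obtain approximate rather than exact recovery for them. We also do not know whether the factor $L$ in Theorem 1 is necessary.

## References

[1] A. Jalali, J. Saunderson, M. Fazel, and B. Hassibi, "Error bounds for Bregman denoising and structured natural parameter estimation," in *Proc. IEEE ISIT*, 2017.

[2] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016.

[3] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

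[4] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[5] S. Artstein-Avidan, B. Klartag, and V. Milman, "The Santaló point of a function, and a functional form of the Santaló inequality," *Mathematika*, vol. 51, 2004.

[6] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[7] S. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu, "A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers," *Statist. Sci.*, vol. 27, 2012.

[8] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] E. Richard, G. Obozinski, and J.-P. Vert, "Tight convex relaxations for sparse matrix factorization," arXiv:1407.5158.

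[10] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[11] O. Leong, E. O'Reilly, Y. S. Soh, and V. Chandrasekaran, "Optimal regularization for a data source," arXiv:2212.13597.

[12] G. Lecué and S. Mendelson, "Aggregation via empirical risk minimization," *Probab. Theory Related Fields*, vol. 145, 2009.

[13] P. Rigollet, "Kullback–Leibler aggregation and misspecified generalized linear models," *Ann. Statist.*, vol. 40, 2012.

[14] G. Lecué and P. Rigollet, "Optimal learning with Q-aggregation," *Ann. Statist.*, vol. 42, 2014.

[15] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588.

[16] M. Talagrand, "Regularity of Gaussian processes," *Acta Math.*, vol. 159, 1987.

[17] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

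[18] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

[19] V. D. Milman and A. Pajor, "Entropy and asymptotic geometry of non-symmetric convex bodies," *Adv. Math.*, vol. 152, 2000.

[20] S. Artstein, V. Milman, and S. J. Szarek, "Duality of metric entropy," *Ann. of Math.*, vol. 159, 2004.

[21] D. H. Hyers and S. M. Ulam, "Approximately convex functions," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[22] V. D. Milman and S. J. Szarek, "A geometric lemma and duality of entropy numbers," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1745, 2000.

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

## Appendix

### A. Details: Regularized Loss Minimization in Section III-B

*Proof of Theorem 4.* Apply Theorem 1 with $h(v)=n^{-1/2}\operatorname{ess\,sup}|\langle X,v\rangle|$ and $\tau=b/\sqrt n$. The regularizer is $\lambda f$, where $\lambda=184C_0L/\sqrt n$. By (13), it depends on $h$ only through $\tau$.

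Let $\zeta=n^{-1}\sum_i\epsilon_iX_i$, with independent random signs $\epsilon_i$. For $u\in U_r$, the variable $\langle X,u\rangle$ has second moment at most $1/r$ and is bounded by $\sqrt n/r$. Bernstein's inequality gives, for $t\ge6$,

$$\Pr[\sqrt n\,|\langle\zeta,u\rangle|>t]\le2\exp\Big(-\frac{rt^2}{2+2t/3}\Big)\le2e^{-rt}.$$

By (3) and a union bound, $\Pr[\sqrt n\|\zeta\|_U>t]\le e^{-(t-19)k_{\min}}$ for $t\ge19$. Hence

$$\mathbb E\exp\big(\tfrac12k_{\min}\sqrt n\,\|\zeta\|_U\big)\le2e^{19k_{\min}/2}.\tag{21}$$

Fix $s\in S$, write $k=k(s)$, and define

$$\Gamma=\tfrac32\mathcal E(s)+18\lambda^2k/\mu+2\lambda\tau k,\qquad\rho=3\Gamma/\lambda,$$

$$Z=\sup_{\theta\in K:\ G_s(\theta)\le\rho}\big|(R-R_n)(\theta)-(R-R_n)(s)\big|.$$

Symmetrization and the contraction inequality [23, Lemma 6.3 and Theorem 4.12] give, for every increasing convex $H:\mathbb R_+\to\mathbb R_+$,

$$\mathbb EH(Z)\le\mathbb EH\Big(4\sup_{G_s(\theta)\le\rho}|\langle\zeta,\theta-s\rangle|\Big)\le\mathbb EH\big(4C_0L\rho\,\|\zeta\|_U\big).$$

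The last step uses (4). Take $H$ exponential and use (21). Except with probability $2e^{-2k_{\min}}\le e^{-k_{\min}}$, we have

$$Z\le92C_0L\rho/\sqrt n=\lambda\rho/2.$$

Work on this event. Suppose that $\theta\in K$ satisfies $G_s(\theta)\le\rho$ and $R_n(\theta)+\lambda f(\theta)\le R_n(s)+\lambda f(s)$. Then

$$\mathcal E(\theta)+\lambda G_s(\theta)\le\mathcal E(s)+3\lambda\sqrt k\,\|\theta-s\|+2\lambda\tau k+\lambda\rho/2.$$

The growth condition gives $3\lambda\sqrt k\|\theta-\theta_0\|\le\frac12\mathcal E(\theta)+9\lambda^2k/\mu$, and the same inequality with $s$ in place of $\theta$. It follows that

$$\tfrac12\mathcal E(\theta)+\lambda G_s(\theta)\le\tfrac52\Gamma<\lambda\rho.\tag{22}$$

The function $G_s$ is continuous on $K$, and $G_s(s)=2\tau k<\rho$. If $G_s(\widehat\theta)>\rho$, some point of the segment from $s$ to $\widehat\theta$ has $G_s=\rho$. By convexity, its objective value is at most that of $s$, which contradicts (22).

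So (22) applies to $\widehat\theta$, and $\mathcal E(\widehat\theta)\le5\Gamma$. Taking $s$ to be a minimizer in (10) completes the proof. ∎

### B. Details: The Lower Bound in Section I-C

*Proof of Proposition 3.* Here $\Psi(\theta)=\sum_je^{\theta_j}$. Put $\nu=\kappa/2$ and $\Omega=[0,\log\nu]^{dm}$. This set is $\kappa$-regular with $A=I$, because $\nu e^{(\log\nu)/\kappa}\le2\nu$.

Divide the coordinates into $d$ blocks of size $m$. Let $s^0$ have all coordinates equal to $\log\nu$. For each set $I$ containing one coordinate from each block, let $s^I$ be obtained from $s^0$ by setting the coordinates in $I$ to zero. These $m^d+1$ points form $S$. They describe a bright background with a few dark pixels.

Fix $\rho>0$. Suppose that, for infinitely many $n$, some convex $f_n$ achieves $n\mathtt D(\widehat\theta,\theta_0)\le\rho^2/2$ with probability at least $0.9$ for every $\theta_0\in S$. It suffices to show that $\rho^2\ge c\nu d\log m$. All limits below are along these $n$, with $d,m,\nu$ fixed.

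*Two coupled experiments.* Draw a sample from $s^0$, with mean $\bar x$ and estimate $\widehat\theta$. Put

$$\xi=\sqrt n\big(\bar x-\nabla\Psi(s^0)\big),\qquad e=\sqrt n\big(\nabla\Psi(\widehat\theta)-\nabla\Psi(s^0)\big).$$

In each block, choose uniformly one of the $q=\lceil\sqrt m\rceil$ coordinates where $\xi$ is smallest. This defines a set $I$. Draw a fresh sample from $s^I$, and define $\widehat\theta',\xi',e'$ in the same way, with $s^I$ in place of $s^0$.

Both estimates meet the assumed error bound with probability at least $0.8$. On that event, Taylor expansion shows that $e$ and $e'$ are bounded and that

$$\|e\|\le\sqrt\nu\,\rho+o(1),\qquad\sum_{j\in I}|e_j'|\le\sqrt d\,\rho+o(1),\qquad\widehat\theta-\widehat\theta'=(\log\nu)\mathbf 1_I+o(1).$$

Optimality gives $(\xi-e)/\sqrt n\in\partial f_n(\widehat\theta)$ and $(\xi'-e')/\sqrt n\in\partial f_n(\widehat\theta')$. The subdifferential is monotone, so

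$$\langle\xi-e-\xi'+e',\ \widehat\theta-\widehat\theta'\rangle\ge0.$$

Since $\xi$ and $\xi'$ are bounded in probability, on the same event

$$-\sum_{j\in I}\xi_j\le\sum_{j\in I}|e_j|+\sqrt d\,\rho+\Big|\sum_{j\in I}\xi_j'\Big|+o_P(1).\tag{23}$$

*The right side of (23).* Given a first sample that meets the error bound, the mean of $\sum_{j\in I}|e_j|$ is at most $\sqrt{d/q}\,\|e\|$. Since $q\ge\nu$, this is at most $\sqrt d\,\rho+o(1)$. By Markov's inequality, the sum is at most $10\sqrt d\,\rho+o(1)$, except with probability $0.1$.

Each $\xi_j'$ with $j\in I$ has variance one. By Chebyshev's inequality, $|\sum_{j\in I}\xi_j'|\le4\sqrt d$, except with probability $1/16$.

*The left side of (23).* Put $t=\sqrt{(\log m)/2}$, and let $W$ be the $q$th smallest of $m$ independent standard normal variables. The number of these variables below $-t$ is binomial with mean $m^{3/4-o(1)}$ as $m\to\infty$. We may therefore choose $m_0$ so that, for $m\ge m_0$, we have $t\ge20$ and the median of $W$ is at most $-t$.

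An order statistic is $1$-Lipschitz, so $\operatorname{Var}W\le1$ by the Gaussian Poincaré inequality. Thus

$$\mathbb E(W+t)_+\le\mathbb E|W-\operatorname{med}W|\le1\le t/20.$$

The vector $\xi/\sqrt\nu$ converges in law to a standard Gaussian. Summing over the blocks and applying Markov's inequality, we get $-\sum_{j\in I}\xi_j\ge\sqrt\nu\,dt/2$, except with probability $0.1+o(1)$.

*Conclusion.* The exceptional probabilities sum to less than one. Letting $n\to\infty$ in (23), we obtain

$$\sqrt\nu\,dt/2\le11\sqrt d\,\rho+4\sqrt d.$$

Since $t\ge20$, this gives $\rho^2\ge c\nu d\log m$. Finally, $\nu=\kappa/2$ and $\log|S|\le2d\log m$, which proves the proposition. ∎
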